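# Sparse estimation of rational dynamical models of unknown and exponentially large order

Claude

*Autonomous unpublished manuscript*

***Abstract*—Systems with long delays have rational models of very high order with only a few non-zero coefficients. Rojas, Tóth and Hjalmarsson established sparseness and the oracle property for an estimator of such models under three restrictions: (1) the orders are fixed; (2) the model structure is identifiable; and (3) the Steiglitz-McBride iterations converge. We remove all three with a polynomial-time method based on linear programming. Consider a stable system with $s$ non-zero coefficients at arbitrary unknown lags up to $n$, in colored noise. Unless its two last coefficients lie in a set of small area, the orders and all the lags are recovered from $N$ output samples once $N\ge\mathrm{poly}(s)\,\beta^{-2}\log(nN)$, where $\beta$ is the smallest non-zero magnitude. For bounded $s$, the oracle property then holds if $\log n=o(\sqrt N/\log N)$. No restricted eigenvalue condition on the plant is assumed. One is derived from a new degree-independent coprimeness inequality for sparse polynomials.**

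## I. Introduction

Echoes, recycle loops and transport delays produce transfer functions whose numerator and denominator contain a handful of widely separated terms. The user seldom knows where these terms are. One would like the amount of data needed to depend on their number, and only weakly on the largest delay.

Rojas, Tóth and Hjalmarsson [1] approached this problem with SPARSEVA, which minimizes an $\ell_1$ norm over the models that fit the data within a tolerance $\varepsilon_N$. Their result for rational models [1, Theorem 5.5] gives consistency, sparseness and the oracle property when $\varepsilon_N\to0$ and $N\varepsilon_N\to\infty$. It concerns a fixed, globally identifiable structure, and assumes that the Steiglitz-McBride iterations converge.

Several related results are available. Finite-sample error bounds for SPARSEVA require a strongly convex cost [2], and the oracle property for subset ARMA selection in [3] concerns fixed orders. The convergence assumption can be avoided with the efficient multi-step estimators of [4], [5], [6], which take the orders as fixed and known. In high dimensions, [7] estimates a penalty-defined representative of a VARMA model as the number of series grows. Markov parameters are estimated from polylogarithmically many samples in [8]. To our knowledge, no earlier result recovers a sparse numerator and denominator, or attains oracle efficiency for them, with a sample size polylogarithmic in the order.

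The obstacle is pole-zero cancellation. If both orders are overestimated, the information matrix has sparse null vectors. Even at the exact orders, its smallest eigenvalue can tend to zero throughout an open set of coefficients (Section VI). Quantitative forms of Bézout's identity, such as those in [9], have constants that depend on the degrees.

Our first contribution is an estimator of the orders, lags and coefficients, with finite-sample guarantees in terms of one modulus of coprimeness. Our second and main contribution bounds this modulus by a polynomial in $s$, *for every pattern of lags*, outside a small set of values of two coefficients. This is in the spirit of smoothed analysis [10].

Sections II and III fix the notation and the problem. Section IV describes the method, Section V states the results, and Section VI gives an example. Conclusions are drawn in Section VII, and the proofs are in the appendices.

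## II. Notation

For a real Laurent series $F(z)=\sum_k[F]_kz^{-k}$, $\|F\|_r$ is the $\ell_r$ norm of its *coefficients*. Hence $\|FG\|_r\le\|F\|_1\|G\|_r$ and $\|F\|_2^2\le\|F\|_1\|F\|_\infty$. The parts with $k\le m$ and $k>m$ are $F_{\le m}$ and $F_{>m}$. We identify $F$ with the filter $F(q)$, where $q$ is the forward shift.

For signals, $\langle x,y\rangle:=N^{-1}\sum_{t=1}^Nx_ty_t$ and $|x|_N^2:=\langle x,x\rangle$. The support of a vector is $\mathrm{Supp}(\cdot)$.

The letter $c$ denotes absolute constants, and $C$ denotes constants of the form $cR^c$, with $R$ introduced next. Both may change between occurrences.

## III. Problem setup

The data are generated in open loop by
$$y_t=G_{\rm o}(q)u_t+v_t,\qquad G_{\rm o}=B_{\rm o}/A_{\rm o},\qquad v_t=H_{\rm o}(q)e_t,$$
where $e_t$ is Gaussian white noise with zero mean and variance $\sigma^2$. The candidate plants are $B/A$, with
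$$A=1+\sum_{k=1}^na_kq^{-k},\qquad B=\sum_{k=1}^nb_kq^{-k},\qquad\theta=[a_1\dots a_n\ b_1\dots b_n]^\top.$$

The true polynomials $A_{\rm o}$ and $B_{\rm o}\neq0$ have unknown degrees $d_a,d_b\le n$ and parameter vector $\theta^{\rm o}$. They are in lowest terms, that is,
$$A_*(z):=z^{d_a}A_{\rm o}(z),\qquad B_*(z):=z^{d_b}B_{\rm o}(z)$$
are coprime. We call $a:=A_*(0)$ and $b:=B_*(0)$ the *last coefficients*. Let $\mathcal T_{\rm o}:=\mathrm{Supp}(\theta^{\rm o})$, $s:=|\mathcal T_{\rm o}|$ and $\beta:=\min_{j\in\mathcal T_{\rm o}}|\theta_j^{\rm o}|$.

Given $N\ge3$ and a known bound $R\ge2$, put
$$p:=\lceil R^2\log N\rceil,\qquad T:=5np,\qquad\lambda:=\sqrt{\log(nN)/N}.$$
We observe $y_t$ for $-p<t\le N$ and know $u_t$ for $-p-T<t\le N$. If $T=o(N)$, this amounts to discarding a negligible part of an ordinary data record. For larger $n$, the input applied before the output measurements begin must be known.

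## IV. Methods

### A. Assumptions

1. *Plant.* $A_{\rm o}$ is stable, $\|1/A_{\rm o}\|_1\le R$, $\|A_{\rm o}\|_1+\|B_{\rm o}\|_1\le R$, and $|a|,|b|\ge1/R$.
2. *Noise.* The unknown filters $H_{\rm o}$ and $\Pi_{\rm o}:=1/H_{\rm o}$ are causal and monic, with $k$th coefficients at most $Re^{-k/R}$ in magnitude. Also, $1/R\le\sigma\le R$.
3. *Input.* The input is deterministic, and $|q^{-k}u|_N\le R$ for all $k\ge0$. There is a spectrum $\Phi_u$ with values in $[1/R,R]$ whose $T\times T$ covariance matrix $\Gamma$ satisfies, for all $1\le i,j\le T$ and all $x$,
$$|\langle q^{-i}u,q^{-j}u\rangle-\Gamma_{ij}|\le R\lambda,\qquad\|\Gamma^{-1}x\|_\infty\le R\|x\|_\infty.$$

*Remark 4.1:* Assumption 1 does not restrict the lags. For instance, $\|A_{\rm o}-1\|_1\le1-1/R$ gives the stability bound wherever they lie.

*Remark 4.2:* Random inputs independent of $e$ are covered by conditioning. Take bounded, centered i.i.d. noise passed through a fixed stable and inversely stable rational filter. For a large enough constant $R$, Assumption 3 holds with probability at least $1-1/N$, by the bounded differences inequality and Baxter's inequality [11].

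### B. Method

Let $\Theta:=\{\theta:\|A\|_1+\|B\|_1\le R\}$ and $\Lambda_j(\theta):=\partial(B/A)/\partial\theta_j$. This derivative is $q^{-k}/A$ for $b_k$ and $-q^{-k}B/A^2$ for $a_k$. Ties are broken by any fixed rule, and the algorithm returns zero if $\mathcal F$ is empty.

**Algorithm 1**

**Require:** the data, $n$, $R$, and a tolerance $\varepsilon_N>0$.

1. Among filters $G=\sum_{k=1}^Tg_kq^{-k}$ with $\|G\|_1\le R^2$, let $\hat G$ minimize $\max_{1\le k\le T}|\langle y-Gu,q^{-k}u\rangle|$. Define
$$V(\theta):=\|(A\hat G-B)_{\le2n}\|_\infty^2,\qquad\mathcal F:=\{\theta\in\Theta:V(\theta)\le\varepsilon_N\}.$$
2. Find $m_a,m_b\in\{0,\dots,n\}$ with the smallest sum such that some $\theta\in\mathcal F$ has $\deg A\le m_a$ and $\deg B\le m_b$.
3. Let $\tilde\theta$ minimize $\|\theta\|_1$ over those $\theta$.
4. For $k=0,1,\dots$, minimize $V$ over the vectors in $\Theta$ supported on the $k$ largest entries of $|\tilde\theta|$. Stop when the minimum is at most $\varepsilon_N$. Call the minimizer $\hat\theta_N$, with polynomials $\hat A,\hat B$.
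5. Put $\hat v:=y-(\hat B/\hat A)_{\le T}u$. Let $\hat\Pi$ minimize $|\Pi\hat v|_N$ over $\Pi=1+\sum_{k=1}^p\pi_kq^{-k}$.
6. Put $\psi_j:=\Lambda_j(\hat\theta_N)_{\le T}u$. Let $\hat\delta$ minimize $|\hat\Pi(\hat v-\sum_j\delta_j\psi_j)|_N$ over vectors supported on $\mathrm{Supp}(\hat\theta_N)$.
7. **Return** $\hat\theta_N$ and the re-estimate $\hat\theta_N^{\rm RE}:=\hat\theta_N+\hat\delta$.

### C. Discussion of the method

The algorithm solves $O(n^2)$ linear programs and two least-squares problems, all of size polynomial in $n$, $N$ and $R$.

Its ingredients have precedents. Step 1 is a variant of the Dantzig selector [12], analyzed as in [13]. Fitting $AG-B=0$ to a non-parametric estimate goes back to Prony and Padé and underlies [5]. Step 3 applies the SPARSEVA principle [1]. Step 6 is the classical one-step Gauss-Newton correction, also used in [6].

Step 2 excludes multiples of $(A_{\rm o},B_{\rm o})$, which fit equally well and may have a smaller $\ell_1$ norm.

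## V. Main results

Assumptions 1–3 hold throughout this section.

### A. Sparseness and the oracle property

By coprimeness, a polynomial identity $PB_*=QA_*$ forces $P/A_*$ to be a polynomial. The following definition makes this quantitative.

*Definition 5.1 (Modulus of coprimeness):* For $\tau\ge0$, $\kappa(\tau)$ is the least non-negative number such that all real polynomials $P,Q$ in $z$ satisfy
$$\|(P/A_*)_{>0}\|_\infty\le\kappa(\tau)\|PB_*-QA_*\|_2+\tau(\|P\|_1+\|Q\|_1).\tag{1}$$
Here $P/A_*$ is expanded on the unit circle. We put $\tau_{\rm o}:=1/(256R^{11}s)$ and $\kappa:=\max\{1,\kappa(\tau_{\rm o})\}$.

*Theorem 5.1 (Sparseness and consistency):* There is a constant $C_0=cR^c$ such that, if
$$C_0\lambda\le\sqrt{\varepsilon_N}\le\frac{\beta}{C_0s\kappa^2},\tag{2}$$
then with probability at least $1-1/N$,
$$(m_a,m_b)=(d_a,d_b),\qquad\mathrm{Supp}(\hat\theta_N)=\mathcal T_{\rm o},\qquad\|\hat\theta_N-\theta^{\rm o}\|_\infty\le Cs\kappa\lambda.$$

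*Proof:* See Appendix B. ■

Let $\Xi$ be the vector of filters $\Xi_j:=\Pi_{\rm o}\Lambda_j(\theta^{\rm o})$, $j\in\mathcal T_{\rm o}$, and put
$$J:=\frac1{2\pi}\int_{-\pi}^{\pi}\Xi(e^{\mathrm i\omega})\,\Xi(e^{-\mathrm i\omega})^\top\Phi_u(\omega)\,d\omega,\qquad M:=J/\sigma^2.$$
This $M$ is the asymptotic per-sample information matrix when both $\mathcal T_{\rm o}$ and $H_{\rm o}$ are known [14, Chapter 9].

*Theorem 5.2 (The oracle property):* Suppose that (2) holds and that
$$\Delta_N:=s^5\kappa^3\,\frac{\log N\,\log(nN)}{\sqrt N}\le\frac1C$$
for a sufficiently large $C$. Then there is a vector $Z\sim\mathcal N(0,I_s)$ such that, with probability at least $1-4/N$, $\hat\theta_N^{\rm RE}$ vanishes outside $\mathcal T_{\rm o}$ and
$$\big\|\sqrt N\,M^{1/2}(\hat\theta_N^{\rm RE}-\theta^{\rm o})_{\mathcal T_{\rm o}}-Z\big\|_2\le C\Delta_N.\tag{3}$$

*Proof:* See Appendix C. ■

### B. Size of the modulus

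*Theorem 5.3 (Degree-independent coprimeness):*

1. Every system has $\kappa(0)<\infty$. If $d_a=0$, then $\kappa(0)=0$.
2. Let $d_a\ge1$ and $\alpha,\tau\in(0,1]$. Fix arbitrary lags, and arbitrary values of all coefficients except $a$ and $b$. There is a set $\mathcal E\subset[-R,R]^2$ of area at most $\alpha$ such that, whenever $(a,b)\notin\mathcal E$ and Assumption 1 holds,
$$\kappa(\tau)\le\frac{cR^{3/2}s^2}{\tau\,\alpha^{3/2}}\log^{9/2}\frac{2Rs}{\alpha\tau}.\tag{4}$$

*Proof:* See Appendix D. ■

### C. Properties of the estimator

Combining these results gives our main theorem.

*Theorem 5.4 (Arbitrary unknown lags):* Fix arbitrary lags up to $n$, arbitrary values of all coefficients except $a$ and $b$, and $\alpha\in(0,1]$. Put
$$K:=s^7\alpha^{-3}\log^9(2s/\alpha),$$
and run Algorithm 1 with $\varepsilon_N=C_0^2\log(nN)/N$. The following holds for all admissible $(a,b)$ outside a set of area at most $\alpha$.

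1. If $N\ge CK^2\beta^{-2}\log(nN)$, then with probability at least $1-1/N$ the orders and the support are recovered exactly, and $\|\hat\theta_N-\theta^{\rm o}\|_\infty\le CK\lambda$.
2. If also $\sqrt N\ge CK^2\log N\log(nN)$, then with probability at least $1-4/N$ the left side of (3) is at most $CK^2\log N\log(nN)/\sqrt N$.

*Proof:* Theorem 5.3 with $\tau=\tau_{\rm o}$ gives $\kappa\le Cs^3\alpha^{-3/2}\log^{9/2}(2s/\alpha)$. Hence $s\kappa^2\le CK$ and $s^5\kappa^3\le CK^2$. Apply Theorems 5.1 and 5.2. ■

The tolerance depends only on $n$, $N$ and $R$. For fixed $s,\alpha,\beta,R$, sparseness holds when $\log n=o(N)$, and the oracle property when $\log n=o(\sqrt N/\log N)$. If $n$ is polynomial in $N$, then $s$, $1/\alpha$, $1/\beta$ and $R$ may all grow as a small power of $N$.

For a fixed system there is no exceptional set.

*Corollary 5.1 (Every fixed system):* Fix the system and $R$, and let $n=n_N\ge\max\{d_a,d_b\}$. If $\varepsilon_N\to0$ and $N\varepsilon_N/\log(nN)\to\infty$, then $\hat\theta_N$ is consistent and $P\{\mathrm{Supp}(\hat\theta_N)=\mathcal T_{\rm o}\}\to1$. If also $\log n=o(\sqrt N/\log N)$, then $\sqrt N(\hat\theta_N^{\rm RE}-\theta^{\rm o})_{\mathcal T_{\rm o}}$ converges in distribution to $\mathcal N(0,M^{-1})$.

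*Proof:* By Theorem 5.3, $\kappa$ is finite, and it does not depend on $n$ or $N$. Thus (2) eventually holds, and $\Delta_N\to0$ under the last condition. ■

*Remark 5.1:* These are the three properties in [1, Theorem 5.5], without its convergence, identifiability or fixed-order hypotheses. The estimator is different, as the least-squares steps of [1] are underdetermined for $n>N$. We ask in exchange for the bound $R$, excitation at all frequencies, and a logarithmically larger tolerance.

*Remark 5.2:* The factor $\beta^{-2}\log n$ is unavoidable, by a standard argument. Take $R\ge3$, $|u_t|\le R$, $p\le N$, unit white noise, and the plants $\beta q^{-j}+q^{-n}$ with $1\le j<n$ and $\beta\le1$. These have $s=2$ and $\kappa=1$. Each has Kullback-Leibler divergence at most $\beta^2R^2N$ from the plant $q^{-n}$. By Fano's inequality, if $n\ge17$ and $N\le\log(n-1)/(4R^2\beta^2)$, every support estimator has error probability at least $1/2$ on one of them.

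*Remark 5.3:* Some exceptional set is also unavoidable. For $A_{\rm o}=1+aq^{-k}$ and $B_{\rm o}=q^{-1}+bq^{-k-1}$, we have $\|G_{\rm o}-q^{-1}\|_1\le R|a-b|$. With the input and noise of Remark 5.2, the divergence from a pure delay tends to zero if $|a-b|=o(N^{-1/2})$.

## VI. Example

This example shows why a bound on the whole information matrix cannot replace Theorem 5.3. Let $n=m^2$ with $m\ge2$, and
$$A_{\rm o}=1+aq^{-n},\qquad B_{\rm o}=q^{-1}(1+q^{-1}+bq^{-m}),$$
where $a\in(-\frac34,-\frac14)$ and $b\in(\frac12,\frac32)$.

In the variable $x=z^{-1}$, the zeros of $A_{\rm o}$ are $x=|a|^{-1/n}e^{2\pi\mathrm i(km+l)/n}$ with $0\le k,l<m$. At such a zero,
$$(x,x^m)=(e^{2\pi\mathrm ik/m},e^{2\pi\mathrm il/m})+O(1/m).$$
Since $1+e^{\mathrm i\phi}+be^{\mathrm i\phi'}$ vanishes for some $\phi,\phi'$, one of these zeros has $|B_{\rm o}|=O(1/m)$.

Let $S$ be the square Sylvester matrix of the map $(\delta_A,\delta_B)\mapsto\delta_AB_{\rm o}-\delta_BA_{\rm o}$ at the exact orders. With $\chi:=(x^k)_{k=1}^{d_a+d_b}$ at that zero,
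$$|\chi^\top S\delta|=|\delta_AB_{\rm o}|\le O(1/m)\,\|\chi\|_2\|\delta\|_2.$$
Thus $S$ has a singular value $O(n^{-1/2})$. The plant's derivative in the direction $\delta$ is $-(S\delta)/A_{\rm o}^2$, so the information matrix has an eigenvalue $O(1/n)$.

This happens for *every* $(a,b)$ in the rectangle, even when the orders are known. Theorem 5.4 nevertheless recovers all four lags from $O(\log n)$ samples, outside an arbitrarily small fixed fraction of the rectangle.

## VII. Conclusions

Sparse rational models can be selected and efficiently estimated in polynomial time when their orders are unknown and far exceed the number of output samples. The reason is that, for most values of their last coefficients, two sparse polynomials satisfy a coprimeness inequality that does not involve their degrees. The powers of $s$ and $\alpha$ are large, and we do not claim that they are optimal. Reducing them and treating closed-loop data are left open.

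## Appendix A: Notation and facts used in the appendices

For a vector $\delta\in\mathbb R^{2n}$, let $\delta_A,\delta_B$ be the associated polynomials in $q^{-1}$ without constant term. Put
$$E(\delta):=\delta_AB_{\rm o}-\delta_BA_{\rm o},\qquad E_\theta:=E(\theta-\theta^{\rm o})=AB_{\rm o}-BA_{\rm o}.$$
By Assumption 3, every causal filter $F$ satisfies
$$|Fu|_N\le R\|F\|_1.\tag{5}$$

*Lemma A.1 (Tails):* We have $\|(\Pi_{\rm o})_{>p}\|_1\le R^2/N^2$. Moreover, $\|(G_{\rm o})_{>T}\|_1$ and $\|(\Xi_j)_{>T}\|_1$ are at most $C/N$.

*Proof:* See Appendix E. ■

Each $\langle q^{-i}v,q^{-k}u\rangle$ is a centered Gaussian variable with variance at most $C/N$. A union bound over at most $CnN^2$ pairs shows that, with probability at least $1-1/N$,
$$|\langle q^{-i}v,q^{-k}u\rangle|\le C\lambda\qquad(0\le i\le p,\ 1\le k\le T+p).\tag{6}$$

## Appendix B: Proof of Theorem 5.1

We use two deterministic lemmas. The first is a cone condition of the kind usually assumed in sparse regression [15], [16].

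*Lemma B.1 (Invertibility on a cone):* If $\deg\delta_A\le d_a$, $\deg\delta_B\le d_b$ and $\|\delta\|_1\le2s\|\delta\|_\infty$, then $\|\delta\|_\infty\le4R\kappa\|E(\delta)\|_2$.

*Lemma B.2 (Separation of orders):* Let $\theta\in\Theta$ have $\deg A\le m_a$ and $\deg B\le m_b$. If $m_a+m_b\le d_a+d_b$ and $(m_a,m_b)\ne(d_a,d_b)$, then $\kappa^2\|E_\theta\|_\infty\ge1/C$.

*Proof:* See Appendix E. ■

Work on the event (6), and take $C_0$ large relative to the constants below.

*Step 1.* The filter $(G_{\rm o})_{\le T}$ is feasible. Its objective is at most $C\lambda$ by (5), (6) and Lemma A.1, so the same holds for $\hat G$.

Let $g$ be the coefficient vector of $\hat G-(G_{\rm o})_{\le T}$, and let $\hat\Gamma_{ij}:=\langle q^{-i}u,q^{-j}u\rangle$. Then $\|\hat\Gamma g\|_\infty\le C\lambda$ and $\|g\|_1\le2R^2$. Assumption 3 gives
$$\|g\|_\infty\le R\big(\|\hat\Gamma g\|_\infty+R\lambda\|g\|_1\big)\le C\lambda.$$
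The polynomial $E_\theta=A_{\rm o}(AG_{\rm o}-B)$ has degree at most $2n\le T$. Therefore, for all $\theta\in\Theta$,
$$\sqrt{V(\theta^{\rm o})}\le R\|g\|_\infty,\qquad\|E_\theta\|_\infty\le R\big(\sqrt{V(\theta)}+R\|g\|_\infty\big).\tag{7}$$
By (2), $\theta^{\rm o}\in\mathcal F$, and $\|E_\theta\|_\infty\le2R\sqrt{\varepsilon_N}$ on $\mathcal F$.

*Step 2.* Since $\beta\le R$, (2) gives $\kappa^2\|E_\theta\|_\infty\le2R^2/C_0$ on $\mathcal F$. The pair $(d_a,d_b)$ is feasible, and Lemma B.2 excludes every other pair with the same or a smaller sum.

*Step 3.* Put $\delta=\tilde\theta-\theta^{\rm o}$. From $\|\tilde\theta\|_1\le\|\theta^{\rm o}\|_1$ we get $\|\delta\|_1\le2\|\delta_{\mathcal T_{\rm o}}\|_1\le2s\|\delta\|_\infty$. Hence
$$\|E(\delta)\|_2^2\le2R\sqrt{\varepsilon_N}\cdot R\|\delta\|_1\le4R^2s\sqrt{\varepsilon_N}\,\|\delta\|_\infty.$$
Lemma B.1 yields $\|\delta\|_\infty\le64R^4s\kappa^2\sqrt{\varepsilon_N}<\beta/2$. The $s$ largest entries of $|\tilde\theta|$ are therefore those in $\mathcal T_{\rm o}$.

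*Step 4.* As $\theta^{\rm o}\in\mathcal F$, the search stops at some $k\le s$. Thus $\delta:=\hat\theta_N-\theta^{\rm o}$ is supported on $\mathcal T_{\rm o}$. Every lag of $E(\delta)$ is the sum of a lag of $A_{\rm o}$ and a lag of $B_{\rm o}$, so there are at most $s^2$ of them. By Lemma B.1,
$$\|\delta\|_\infty\le4R\kappa s\|E(\delta)\|_\infty\le8R^2\kappa s\sqrt{\varepsilon_N}<\beta.\tag{8}$$
Hence $\mathrm{Supp}(\hat\theta_N)=\mathcal T_{\rm o}$ and $k=s$. It follows that $V(\hat\theta_N)\le V(\theta^{\rm o})$, so $\|E(\delta)\|_\infty\le C\lambda$ by (7). The first inequality in (8) gives the error bound. ■

## Appendix C: Proof of Theorem 5.2

Put $\rho:=s^2\kappa\lambda$ and $\nu:=s\kappa$. Then $\rho\ge\lambda\ge N^{-1/2}$, $\Delta_N=\nu\rho^2\sqrt N\log N$ and $\nu\sqrt{s\log N}\le\rho\sqrt N$. Consequently
$$p\rho\le\nu^2p\rho\sqrt{s\log N}\le\nu p\rho^2\sqrt N\le C\Delta_N.\tag{9}$$
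By hypothesis, all these quantities are as small as required below.

*Events.* Write $\Pi_p:=(\Pi_{\rm o})_{\le p}$. Besides (6), assume
$$\max_{0\le i,j\le p}\big|\langle q^{-i}v,q^{-j}v\rangle-\mathrm E\,v_{t-i}v_{t-j}\big|\le C\lambda,\qquad|\Pi_pv-e|_N\le C/N.\tag{10}$$
Each of these has probability at least $1-1/N$. For the first, use polarization, a union bound and [17, Lemma 1]: a centered Gaussian $x\in\mathbb R^N$ with covariance $\Sigma$ satisfies $\big|\|x\|_2^2-\operatorname{tr}\Sigma\big|\le2\|\Sigma\|(\sqrt{Nt}+t)$ with probability at least $1-2e^{-t}$. For the second, use Lemma A.1 and Markov's inequality.

*Linearization.* On (6), Appendix B shows that $\delta:=\theta^{\rm o}-\hat\theta_N$ has $\|\delta\|_1\le C\rho$. A Neumann series gives $\|1/\hat A\|_1\le2R$. Hence $1/\hat A$, $\hat B/\hat A$ and $\Lambda_j(\hat\theta_N)$ are within $C\rho$ of their true values in $\ell_1$. The identity
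$$G_{\rm o}-\frac{\hat B}{\hat A}-\sum_j\delta_j\Lambda_j(\hat\theta_N)=\Big(\delta_B-\delta_A\frac{\hat B}{\hat A}\Big)\Big(\frac1{A_{\rm o}}-\frac1{\hat A}\Big)$$
and Lemma A.1 give a causal filter $X$ with
$$\hat v=v+\sum_j\delta_j\psi_j+Xu,\qquad\|X\|_1\le C\rho^2.\tag{11}$$

*Noise model.* By (5), (10) and (11), the sample covariances $\langle q^{-i}\hat v,q^{-j}\hat v\rangle$, $0\le i,j\le p$, are within $C\rho$ of the covariances of $v$. The spectrum of $v$ is at least $1/C$ and $p\rho$ is small. Hence the normal matrix of Step 5 has all eigenvalues at least $1/C$.

For $1\le i\le p$ we have $\mathrm E\,e_tv_{t-i}=0$, so $|\langle\Pi_p\hat v,q^{-i}\hat v\rangle|\le C\rho$. The normal equations give $\|\hat\Pi-\Pi_p\|_2\le C\sqrt p\,\rho$. With $\hat\Xi_j:=\hat\Pi\,\Lambda_j(\hat\theta_N)_{\le T}$, it follows that
$$\|\hat\Pi-\Pi_p\|_1\le Cp\rho,\qquad\|\hat\Xi_j-(\Xi_j)_{\le T}\|_1\le Cp\rho.\tag{12}$$
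Here we used Lemma A.1, whose proof also covers $\Lambda_j(\theta^{\rm o})$.

*Information matrices.* Put $\hat\xi:=\hat\Xi u$ and $\xi:=\Xi_{\le T}u$, with Gram matrices $\hat J$ and $J_N$ under $\langle\cdot,\cdot\rangle$. The signal $\xi$ is deterministic. By (5), (12), Lemma A.1 and Assumption 3, the entries of $\hat J-J$ and $J_N-J$ are at most $Cp\rho$ in magnitude.

For $x$ supported on $\mathcal T_{\rm o}$, we have $\sum_jx_j\Xi_j=-\Pi_{\rm o}E(x)/A_{\rm o}^2$. Thus, by Lemma B.1,
$$x^\top Jx\ge\|E(x)\|_2^2/C\ge\|x\|_1^2/(C\nu^2).$$
This inequality and its dual read
$$\|J^{-1/2}x\|_1\le C\nu\|x\|_2,\qquad\|J^{-1/2}x\|_2\le C\nu\|x\|_\infty.\tag{13}$$
Hence $\hat W:=J^{-1/2}\hat JJ^{-1/2}$ and $W:=J^{-1/2}J_NJ^{-1/2}$ are within $C\nu^2p\rho\le1/2$ of the identity in operator norm.

*The score.* By (11), the error of $\hat\theta_N^{\rm RE}$ on $\mathcal T_{\rm o}$ is
$$\hat J^{-1}\langle\hat\xi,\hat\Pi v+\hat\Pi Xu\rangle=:\hat J^{-1}(\langle\xi,e\rangle+w).$$
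Each entry of $w$ has three contributions:

- The term containing $X$ is at most $C\rho^2$, by (5).
- Replacing $\langle\hat\xi_j,\hat\Pi v\rangle$ by $\langle\xi_j,\Pi_pv\rangle$ costs at most $Cp\rho\lambda$. This follows by expanding both filters and applying (6) and (12), which requires no independence.
- Replacing $\Pi_pv$ by $e$ costs at most $C/N$, by (10).

Thus $\|w\|_\infty\le Cp\rho^2$.

The vector $Z:=\sigma^{-1}\sqrt N\,W^{-1/2}J^{-1/2}\langle\xi,e\rangle$ is exactly standard normal, and
$$\sqrt N\,M^{1/2}(\hat\theta_N^{\rm RE}-\theta^{\rm o})_{\mathcal T_{\rm o}}=\hat W^{-1}\big(W^{1/2}Z+\sigma^{-1}\sqrt N\,J^{-1/2}w\big).$$
By (13), this differs from $Z$ by at most $C\nu^2p\rho\|Z\|_2+C\nu p\rho^2\sqrt N$. With probability at least $1-1/N$, $\|Z\|_2\le c\sqrt{s\log N}$. Now (9) gives (3). ■

## Appendix D: Proof of Theorem 5.3

Write $E:=PB_*-QA_*$.

For part 1, take polynomials $X,Y$ with $XA_*+YB_*=1$. Then $P/A_*=PX+QY+YE/A_*$, so $\kappa(0)\le R\|Y\|_2$. If $d_a=0$, we may take $Y=0$.

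For part 2, write $A_*=a+f$ and $B_*=b+f_1$, where $f$ and $f_1$ do not depend on $(a,b)$. The polynomial $f$ is non-zero, has at most $s$ terms, and vanishes at the origin. We may assume $\|f\|_1\le R$, since otherwise Assumption 1 never holds. Fix $0<\eta<1/R$, put $\ell:=1+\log(R/\eta)$, and let $dm$ denote area measure.

*Lemma D.1 (Sublevel sets of sparse polynomials):*

(i) If a real polynomial $g$ has at most $s$ non-constant terms, then $\int_0^1|g'|\,\mathbf 1_{\{|g|<\eta\}}\,dr\le2s\eta$.

(ii) We have $\displaystyle I:=\int_{|z|<1}|f'|\,\mathbf 1_{\{|\operatorname{Im}f|<\eta\}}\,dm\le cRs\eta\ell^2$.

*Proof:* See Appendix E. ■

For each $(a,b)\in[-R,R]^2$, define on the unit disc
$$d\mu:=\frac{|f'|}{\pi\eta^2}\mathbf 1_{\{|A_*|<\eta\}}\,dm,\qquad w:=\frac1{\max\{|B_*|,\eta\}},\qquad\Psi(a,b):=\eta\int w\,d\mu.$$
We first bound the modulus when $\Psi\le\tau$, and then show that $\Psi$ is small on average.

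*An averaged residue formula.* Suppose that Assumption 1 holds, so that $|A_*|\ge1/R$ on the unit circle. For $k\ge1$, the function
$$\phi(x):=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{P(z)z^{k-1}}{A_*(z)-x}\,dz$$
is holomorphic for $|x|<1/R$, and $\phi(0)=[P/A_*]_k$. Except at finitely many $x$, it is the sum of $P(z)z^{k-1}/f'(z)$ over the solutions of $A_*(z)=x$ in the disc.

Average over $|x|<\eta$ using the mean value property, and substitute $x=A_*(z)$, whose Jacobian is $|f'|^2$. This gives
$$\|(P/A_*)_{>0}\|_\infty\le\int|P|\,d\mu.\tag{14}$$

*Bounding the modulus.* At points of the disc where $|A_*|<\eta$,
$$|P|\le w|E|+\eta w(\|P\|_1+\|Q\|_1).\tag{15}$$
If $|B_*|\ge\eta$, this follows from $PB_*=E+QA_*$. Otherwise $\eta w=1$ and $|P|\le\|P\|_1$.

Apply Lemma D.1(i) to the real and imaginary parts of $r\mapsto A_*(re^{\mathrm i\omega})$. On every ray we obtain $\int_0^1|f'|\mathbf 1_{\{|A_*|<\eta\}}\,dr\le4s\eta$. The Hardy-Littlewood maximal theorem [18, Theorem 1.9] gives
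$$\int_0^{2\pi}\sup_{0<r<1}|E(re^{\mathrm i\omega})|^2\,d\omega\le c\|E\|_2^2.$$
Together these yield $\int|E|^2d\mu\le cs\|E\|_2^2/\eta$. Also, $w\le1/\eta$ gives $\int w^2d\mu\le\Psi/\eta^2$. By (14), (15) and the Cauchy-Schwarz inequality,
$$\Psi(a,b)\le\tau\quad\Longrightarrow\quad\kappa(\tau)\le c\sqrt{s\tau/\eta^3}.\tag{16}$$

*Averaging over the last coefficients.* For fixed $z$, we have $|B_*|\ge|b+\operatorname{Re}f_1|$, and therefore
$$\int_{-R}^Rw\,db\le\int_{-R}^R\frac{db}{\max\{|b|,\eta\}}=2\ell.$$
Since $a$ is real, also $\int\mathbf 1_{\{|A_*|<\eta\}}\,da\le2\eta\,\mathbf 1_{\{|\operatorname{Im}f|<\eta\}}$. Tonelli's theorem and Lemma D.1(ii) give
$$\iint_{[-R,R]^2}\Psi\,da\,db\le\frac4\pi\ell I\le cRs\eta\ell^3.$$
So $\mathcal E:=\{\Psi>\tau\}$ has area at most $cRs\eta\ell^3/\tau$.

Finally, put $L:=\log(2Rs/(\alpha\tau))>1$ and $\eta:=\alpha\tau/(c_1RsL^3)$ with $c_1>1$. Then $\ell\le(6+\log c_1)L$. The area of $\mathcal E$ is at most $c\alpha(6+\log c_1)^3/c_1$, which is at most $\alpha$ for a large absolute constant $c_1$. Substituting this $\eta$ into (16) proves (4). ■

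## Appendix E: Proofs of auxiliary results

### Proof of Lemma A.1

Assumption 2 gives $\|(\Pi_{\rm o})_{>p}\|_1\le R^2e^{-p/R}\le R^2/N^2$.

For $t\ge0$, let $F_t:=(1/A_{\rm o})_{>t-1}$. The product $A_{\rm o}F_t$ is supported on the lags $t,\dots,t+n-1$, and involves only the coefficients of $F_t$ at those lags. Therefore
$$\|F_t\|_1\le R\|A_{\rm o}F_t\|_1\le R^2\big(\|F_t\|_1-\|F_{t+n}\|_1\big).$$
Iterating gives $\|F_{np}\|_1\le R(1-R^{-2})^p\le R/N$.

Each of $G_{\rm o}$, $\Lambda_j(\theta^{\rm o})$ and $\Xi_j$ is a product of a polynomial of degree at most $2n$, at most two factors $1/A_{\rm o}$, and at most one factor $\Pi_{\rm o}$. All factors have $\ell_1$ norm at most $C$. Since $2n+2np+p\le T$, the tails beyond $T$ have norm at most $C/N$. ■

### Proof of Lemma B.1

Let $L:=\delta_A/A_{\rm o}$, which is strictly causal. Applying (1) to $P=z^{d_a}\delta_A$ and $Q=z^{d_b}\delta_B$ gives
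$$\|L\|_\infty\le\kappa\|E(\delta)\|_2+\tau_{\rm o}\|\delta\|_1.$$
Since $\delta_A=LA_{\rm o}$ and $\delta_B=LB_{\rm o}-E(\delta)/A_{\rm o}$,
$$\|\delta\|_\infty\le R\|L\|_\infty+R\|E(\delta)\|_2\le2R\kappa\|E(\delta)\|_2+2Rs\tau_{\rm o}\|\delta\|_\infty.$$
The claim follows from $2Rs\tau_{\rm o}\le1/2$. ■

### Proof of Lemma B.2

Let $j:=\max\{d_a-m_a,d_b-m_b\}\ge1$. The condition on the sum gives $m_a\le d_a+j$ and $m_b\le d_b+j$. Put $U:=A/A_{\rm o}$, so that $[U]_0=1$ and $\|U\|_1\le R^2$.

Applying (1) to $P=z^{d_a+j}A$ and $Q=z^{d_b+j}B$ gives $\|U_{>j}\|_\infty\le\kappa\|E_\theta\|_2+\tau_{\rm o}R$. Hence
$$\|U_{>j}\|_2\le R\sqrt{\kappa\|E_\theta\|_2}+\frac1{16R^4}.$$

Choose $(F,F_{\rm o},d)$ to be $(A,A_{\rm o},d_a)$ or $(B,B_{\rm o},d_b)$, so that $\deg F\le d-j$. We have $UA_{\rm o}=A$ and $UB_{\rm o}=B+E_\theta/A_{\rm o}$. In either case $U_{\le j}F_{\rm o}=F+X$, where
$$\|X\|_2\le R^2\sqrt{\kappa\|E_\theta\|_2}+\frac1{16R^3}+R\|E_\theta\|_2.\tag{17}$$
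Multiplication by $z^{d+j}$ gives an identity between polynomials in $z$:
$$(z^jU_{\le j})(z^dF_{\rm o})=z^{2j}(z^{d-j}F)+z^{d+j}X.$$

On the left, the first factor is monic of degree $j$, and the second has a constant term of magnitude at least $1/R$. By Jensen's formula, the geometric mean of the modulus of the left side on $|z|=r\le1$ is at least $r^j/R$. The quadratic mean of the right side is at most $Rr^{2j}+\|X\|_2$.

Taking $r^j=1/(2R^2)$, we find $\|X\|_2\ge1/(4R^3)$. By (17), $\kappa\|E_\theta\|_2\ge1/C$. The lemma follows from $\|E_\theta\|_2^2\le R^2\|E_\theta\|_\infty$. ■

### Proof of Lemma D.1

(i) We may assume that $g$ is not constant. By a change of variables, the integral equals
$$\int_{-\eta}^\eta\#\{r\in(0,1):g(r)=x\}\,dx.$$
By Descartes' rule of signs, each count is at most $s$.

(ii) Let $h(r,\omega):=\operatorname{Im}f(re^{\mathrm i\omega})$. The Cauchy-Riemann equations give $r|f'|\le|\partial_rh|+|\partial_\omega h|$. By (i),
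$$I\le4\pi s\eta+\int_0^1D(r)\,dr,\qquad D(r):=\int_0^{2\pi}|\partial_\omega h|\,\mathbf 1_{\{|h|<\eta\}}\,d\omega.$$
As in (i), $D(r)=\int_{-\eta}^\eta n_r(x)\,dx$, where $n_r(x)$ counts the solutions $\omega\in[0,2\pi)$ of $h(r,\omega)=x$.

These solutions are the zeros on the unit circle of the non-zero Laurent polynomial
$$\varphi_x(\zeta):=\frac{f(r\zeta)-f(r/\zeta)}{2\mathrm i}-x,$$
which is bounded by $2R$ on $r\le|\zeta|\le1/r$. Let $\mathcal J_x(t)$ be the mean of $\log|\varphi_x|$ on $|\zeta|=e^t$. By Jensen's formula, $\mathcal J_x$ is convex, and its slope jumps by at least $n_r(x)$ at $t=0$. With $t=\log(1/r)\ge1-r$,
$$(1-r)\,n_r(x)\le\mathcal J_x(t)+\mathcal J_x(-t)-2\mathcal J_x(0)\le2\log(2R)-2\mathcal J_x(0).$$
For every real $x_0$, $\int_{-\eta}^\eta\log|x_0-x|\,dx\ge2\eta(\log\eta-1)$. Integrating over $x$ therefore gives
$$D(r)\le\frac{8\eta\ell}{1-r}.\tag{18}$$

Write $f=\sum_k\gamma_kz^k$. Let $\mathcal R$ be the set of $r\in(0,1)$ such that $\eta/k\le1-r\le\ell/k$ for some $k$ with $\gamma_k\ne0$. There are at most $s$ such $k$, so (18) yields
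$$\int_{\mathcal R}D\,dr\le8s\eta\ell\log(\ell/\eta)\le16s\eta\ell^2.$$

Outside $\mathcal R$, use $D(r)\le2\pi\sum_k|\gamma_k|kr^{k-1}$. For each $k$ with $\gamma_k\neq0$, the integral of $kr^{k-1}$ over $(0,1)\setminus\mathcal R$ is at most $\eta+e^{-\ell}\le2\eta$. This region contributes at most $4\pi R\eta$. Adding the three contributions proves (ii). ■
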